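# Quasi-Polynomial Matrix Product State Approximation of One-Dimensional Fermi Gases with Convex Repulsion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the ground state of an odd number $N$ of spinless fermions on a ring, at fixed density and without external potential. The pair interaction is bounded and of arbitrary fixed strength, and its second derivative lies between positive multiples of a decaying exponential and of $(1+r)^{-3}$. This includes the exponential repulsion and the Coulomb interaction in a quantum wire. Although the spectral gap closes as $N\to\infty$, we show that block-sparse matrix product states of ranks $\exp(O(\log^6(N/\varepsilon)))$ approximate the ground state to accuracy $\varepsilon$ in $H^1$. Given the orbital integrals, a deterministic truncated iteration computes a matrix product state and the energy to this accuracy in $\exp(O(\log^{25}(N/\varepsilon)))$ arithmetic operations. It needs no initial guess and no hypothesis on ranks or on the gap.

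## 1. Introduction

In this paper, we ask how the cost of approximating a fermionic ground state by matrix product states (MPS) grows with the number $N$ of particles. The analysis of a low-rank eigenvalue solver usually compares the ranks that it produces with those of best approximations. Bachmayr, Krämer and Pfeffer [5] prove such a comparison for preconditioned inverse iteration in second quantization, given a good starting value and a bound on the spectral gap. This leaves open whether the best approximation ranks are themselves of moderate size, and hence whether low-rank methods avoid exponential cost in $N$.

We answer this question for a class of homogeneous gases in one dimension. These systems live in the continuum, their gap tends to zero, and their interaction may decay as slowly as $1/r$. We show that ranks quasi-polynomial in $N$ and in the inverse accuracy suffice, and that an approximation with quasi-polynomial ranks can be computed at quasi-polynomial cost. The proof uses neither an exact solution nor smallness of the interaction.

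### 1.1. Fermi gases with convex repulsion

Let $N\ge3$ be odd, $\mathbb T=\mathbb R/N\mathbb Z$ and $|r|_{\mathbb T}=\operatorname{dist}(r,N\mathbb Z)$. On $\bigwedge^N L^2(\mathbb T)$ we consider

$$
H_s=-\tfrac12\Delta+sU,\qquad U(x)=\sum_{1\le i<j\le N}v(x_j-x_i),\qquad 0\le s\le1,
$$

with lowest eigenvalue $E_s$ and normalized ground state $\Psi_s$. The problem of interest is $s=1$, and the smaller couplings serve for continuation.

**Assumption 1.1.** The function $v$ is even and $N$-periodic, belongs to $C^2[0,N]$, and satisfies $v(N/2)=0$. For some $\Lambda\ge1$,

$$
\Lambda^{-1}e^{-\Lambda|r|_{\mathbb T}}\le v''(r)\le\Lambda(1+|r|_{\mathbb T})^{-3},\qquad 0<r<N. \tag{1.1}
$$

This assumption is in force throughout, and $C,c$ denote positive constants that depend only on $\Lambda$. Since $v'(N/2)=0$, integration gives

$$
|v'(r)|\le\Lambda(1+|r|_{\mathbb T})^{-2},\qquad 0\le v(r)\le\Lambda(1+|r|_{\mathbb T})^{-1}. \tag{1.2}
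$$

The assumption holds with $\Lambda$ independent of $N$ for $v(r)=w(r)+w(N-r)-2w(N/2)$, where $w$ is any of

$$
\gamma e^{-r/b},\qquad \frac{\gamma}{r+b},\qquad \gamma\,e^{r^2/4b^2}\operatorname{erfc}\Big(\frac r{2b}\Big),\qquad\gamma,b>0 .
$$

The last of these is the Coulomb interaction of electrons in a quantum wire [10]. The first is the interaction in the numerical tests of [5]. Those tests also involve walls and a point potential, which we do not treat. Any other fixed density is reduced to density one by a dilation, which changes only $\Lambda$.

### 1.2. Novelty and relation to previous work

For spin chains with a gap independent of the length, the area law [17, 3] yields MPS approximations of polynomial rank, and these can be computed in polynomial time [25]. The area law extends to gapped chains whose interactions decay faster than $r^{-2}$ [24]. The rank bounds in these results are at least exponential in the inverse gap, which in our case is at least of order $N$. The bound $\exp(\tilde O(\beta^{2/3}))$ for thermal states of nearest-neighbour chains [23] needs no gap, but it is stretched exponential at inverse temperatures $\beta\sim N$.

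For gapless systems, polynomial ranks are expected from conformal field theory [9, 29]. The underlying entropy estimates can be proved in free models [20]. For continuum Schrödinger operators, there are approximation rates at fixed $N$ [30] and convergence results for MPS in the infinite basis limit [14]. We know of no earlier quasi-polynomial rank bound for an interacting Fermi gas in the continuum at fixed density and coupling.

The closest methods are those of Grimmett, Osborne and Scudo [15] and of Aizenman and Warzel [1]. They bound entanglement through mixing properties of an associated probability measure, in regimes of rapid decorrelation. Our argument needs no mixing estimate. We bound a trace norm by the probability of one large deviation of the imaginary-time paths, using the four functions inequality [21]. We then estimate that probability by a slowly varying deformation, as in proofs of the Mermin–Wagner theorem [28].

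We also need bounds on the fluctuations of particle positions. The use of convexity in ordered coordinates for this purpose goes back to Brascamp and Lieb [7, 8]; see also [19] and, for degenerate convexity, [26]. The solver combines known devices: continuation along a path of Hamiltonians [18], the trimming estimate of [25], and the overlap analysis of truncated power methods for sparse vectors [31, 11]. These become applicable here because our rank bound holds uniformly down to zero coupling.

### 1.3. Outline

Section 2 fixes notation and introduces the path measure. Section 3 describes the method and states the main results. Particle fluctuations are bounded in Section 4 and ranks in Section 5. Section 6 treats the discretization and the convergence of the iteration.

## 2. Preliminaries

Unmarked norms are $L^2$ or Euclidean norms, and $\|\Phi\|_{H^m}=\|(1-\Delta)^{m/2}\Phi\|$.

### 2.1. Orbitals and matrix product states

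Let $\varphi$ be the Daubechies scaling function with support $[0,5]$. It is $C^1$, and its integer translates are orthonormal and reproduce quadratic polynomials. For $K\ge N$, the orbitals $\varphi_1,\dots,\varphi_K$ are the $N$-periodizations of $(K/N)^{1/2}\varphi(Ky/N-k+1)$. They are orthonormal, and the orthogonal projection $P$ onto their span satisfies the direct and inverse estimates [12]

$$
\|(f-Pf)^{(j)}\|\le C(N/K)^2\|f^{(j+2)}\|\quad(j=0,1),\qquad \|(Pf)'\|\le C(K/N)\|f\|. \tag{2.1}
$$

As in [5], $\mathcal F_N^K\subset(\mathbb R^2)^{\otimes K}$ is the space of occupation number tensors with $N$ particles. We identify such a tensor with the function that it represents. Its MPS ranks are the ranks of its $K-1$ matricizations, the $k$-th of which separates the first $k$ orbitals from the others.

The map $\operatorname{trunc}_R$ is one sweep of singular value truncations to rank $R$. Its squared error is at most the sum of the squared best rank-$R$ errors of the matricizations [27]. Elements of $\mathcal F_N^K$ have block-sparse MPS representations, and truncation can be done block by block, so that it preserves $\mathcal F_N^K$ [4].

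The Galerkin matrix of $H_s$ on $\mathcal F_N^K$ is denoted by $\mathbf H_s$. From the one- and two-particle integrals, it can be assembled as a matrix product operator of ranks $O(K^2)$ [4]. We write $a^*(f)$ and $a(f)$ for creation and annihilation operators.

For $\Phi\in\bigwedge^NL^2(\mathbb T)$ and $0<a<N$, regard the restriction of $\Phi$ to $(0,a)^n\times(a,N)^{N-n}$ as a kernel in these two groups of variables. Let $\operatorname{rank}_a\Phi$ be the sum over $n=0,\dots,N$ of the ranks of these kernels. This is the Schmidt rank of $\Phi$ with respect to the Fock spaces over $(0,a)$ and $(a,N)$.

### 2.2. Ordered coordinates

Let $\mathcal C=\{x\in\mathbb R^N:x_1<\dots<x_N<x_1+N\}$, and extend the labels by $x_{i+N}=x_i+N$. We define gaps, centre of mass and displacements by

$$
g_i=x_{i+1}-x_i,\qquad \bar x=\frac1N\sum_{i=1}^N(x_i-i),\qquad \xi_i=x_i-i-\bar x .
$$

Then $\mathcal C$ is the orthogonal product of a line with an open simplex $\Sigma\subset\{\sum_i\xi_i=0\}$, on which $|\xi_i|\le N$. On $\mathcal C$, the potential $U$ depends only on $\xi$ and is convex.

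The *relabelling* $x\mapsto(x_2,\dots,x_{N+1})$ permutes $\xi$ cyclically and increases $\bar x$ by one. Both $\{0\le\bar x<1\}$ and $\mathcal D=\{x_0<0\le x_1\}$ are fundamental domains for it. Since $N$ is odd, restriction to $\mathcal C$ and multiplication by $\sqrt{N!}$ identify antisymmetric functions with relabelling-invariant functions, normed over a fundamental domain. Under this identification, $H_s$ has Dirichlet conditions on $\partial\mathcal C$. We write $\psi$ for the function corresponding to $\Psi_s$.

**Lemma 2.1.** *For $s,s'\in[0,1]$, the following hold.*

**(i)** *The eigenvalue $E_s$ is simple, $\psi$ can be taken to be a positive function of $\xi$, and the spectral gap lies between $N^{-3}$ and $2\pi^2/N$.*

**(ii)** $\|\Psi_s-\Psi_{s'}\|\le\Lambda N^5|s-s'|$.

**(iii)** $\|\nabla\Psi_s\|^2\le CN$, $\;0\le E_s\le CN^2$ *and* $\|\Psi_s\|_{H^3}\le CN^3$.

*Proof.* Invariant functions are $N$-periodic in $\bar x$, and we separate variables. Nonconstant modes in $\bar x$ cost energy at least $2\pi^2N^{-3}$. The first Dirichlet eigenfunction on $\Sigma$ is positive and unique, hence invariant. For a convex potential on a convex domain of diameter $d$, the gap of $-\frac12\Delta+sU$ is at least $3\pi^2/(2d^2)$ by [2], and here $d\le2N^{3/2}$. Finally, $e^{2\pi\mathrm i\sum_jx_j/N}\Psi_s$ has eigenvalue $E_s+2\pi^2/N$. This proves (i).

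Statement (ii) follows from first-order perturbation theory and $0\le U\le\Lambda N^2$.

For (iii), Jensen's inequality gives

$$
U=\frac12\sum_{k=1}^{N-1}\sum_{i=1}^Nv(x_{i+k}-x_i)\ge\frac N2\sum_{k=1}^{N-1}v(k)\ge\frac N2\int_0^Nv-CN .
$$

The plane wave determinant $\Psi_0$ has kinetic energy at most $CN$ and pair density at most one. Testing with it yields $E_s\le s\min U+CN$, which implies the first two bounds. The third follows from $\Delta\Psi_s=2(sU-E_s)\Psi_s$ and $|\nabla U|\le CN^{3/2}$. ∎

### 2.3. The path measure

Let $\mathbb W$ be Wiener measure on paths $X:[-N,N]\to\mathbb R^N$, with Lebesgue measure as initial distribution. Define

$$
d\mathbb P=\psi(X(-N))\,\psi(X(N))\,e^{-\int_{-N}^N(sU(X)-E_s)\,d\tau}\,\mathbf 1\{X\subset\mathcal C\}\,d\mathbb W. \tag{2.2}
$$

By the Feynman–Kac formula, this is a stationary reversible Markov process with $\sigma$-finite marginal $\psi^2dx$. The law of the future given $X(0)=x$ is denoted by $\mathbb P_x$. The component $\xi(\tau)$ is a stationary diffusion in $\Sigma$, and $\bar x(\tau)$ is an independent Brownian motion with variance $1/N$ per unit time. Each $X_i(\tau)$ has Lebesgue measure as its marginal. Restricting $X(0)$ to a fundamental domain gives a probability measure.

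Write $\vee,\wedge$ for componentwise maximum and minimum. A function $p\ge0$ is called MTP$_2$ if $p(x)p(y)\le p(x\vee y)p(x\wedge y)$. This property is preserved by products, pointwise limits and integration over some of the variables [21]. The four functions inequality [21, Theorem 2.1] states that, for nonnegative measurable functions on $\mathbb R^m$,

$$
f_1(x)f_2(y)\le f_3(x\vee y)f_4(x\wedge y)\ \text{ for all }x,y\quad\Longrightarrow\quad\int f_1\int f_2\le\int f_3\int f_4. \tag{2.3}
$$

**Lemma 2.2.** *The finite-dimensional densities of $\mathbb P$ are MTP$_2$.*

*Proof.* The set $\mathcal C$ is closed under $\vee$ and $\wedge$, and $U$ is a sum of convex functions of differences $x_j-x_i$. Hence $\mathbf 1_{\mathcal C}e^{-\delta sU}$ is MTP$_2$ for $\delta>0$, as is the Gaussian kernel. The Dirichlet heat kernel $k_t(x,y)$ of $-\frac12\Delta+sU$ on $\mathcal C$ is a pointwise limit of Trotter products of these functions. Moreover, $\psi$ is a multiple of $\lim_{t\to\infty}e^{tE_s}\int k_t(\cdot,y)\,dy$. Thus $k_t$ and $\psi$ are MTP$_2$, and the densities are products of them. ∎

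## 3. Overview of the Method and Main Results

### 3.1. Construction of the iterative method

Let $f_1=N^{-1/2}$, and let $f_{2m},f_{2m+1}$ be the normalized cosine and sine of $2\pi my/N$. Given $K$, a rank $R$ and a step size $\omega$, set $J=K^3$ and $s_j=\min\{j/J,1\}$.

**(I1)** Fill the Fermi sea. With $\mathbf y^1=Pf_1$, compute

$$
\mathbf y^{m+2}=\operatorname{trunc}_R\big(a^*(Pf_{m+2})\,a^*(Pf_{m+1})\,\mathbf y^m\big),\qquad m=1,3,\dots,N-2,
$$

and set $\mathbf x^0=\mathbf y^N/\|\mathbf y^N\|$.

**(I2)** Switch on the interaction. For $j=1,\dots,2J$, compute

$$
\tilde{\mathbf x}^j=\operatorname{trunc}_R\big(\mathbf x^{j-1}-\omega\mathbf H_{s_j}\mathbf x^{j-1}\big),\qquad\mathbf x^j=\tilde{\mathbf x}^j/\|\tilde{\mathbf x}^j\| .
$$

**(I3)** Among $\mathbf x^J,\dots,\mathbf x^{2J-1}$, return a tensor $\mathbf x$ that minimizes $\langle\mathbf H_1\mathbf x,\mathbf x\rangle$.

We take the one- and two-particle integrals and the numbers $\langle\varphi_k,f_m\rangle$ as given. We count operations in exact arithmetic, with the usual cubic cost for a singular value decomposition.

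### 3.2. Main results on ranks and computational complexity

**Theorem 3.1.** *Let $N\ge3$ be odd, let Assumption 1.1 hold, and let $0<\varepsilon\le\frac12$.*

**(i)** *For each $a\in(0,N)$, there is $\Phi\in\bigwedge^NL^2(\mathbb T)$ with*

$$
\|\Psi_1-\Phi\|\le\varepsilon,\qquad\operatorname{rank}_a\Phi\le\exp\big(C\log^6(N/\varepsilon)\big).
$$

*With the exponent $25$ in place of $6$, the same holds for $\Psi_s$, uniformly in $s\in[0,1]$.*

**(ii)** *For each $K\ge CN^{5/2}\varepsilon^{-1/2}$, there is $\mathbf y\in\mathcal F_N^K$ with $\|\Psi_1-\mathbf y\|_{H^1}\le\varepsilon$ whose MPS ranks are at most $\exp(C\log^6(K/\varepsilon))$.*

**Theorem 3.2.** *Under the same hypotheses, there are $C_1,C_2,C_3$ depending only on $\Lambda$ such that for*

$$
K=\lceil C_2N^{11}\varepsilon^{-2}\rceil,\qquad\omega=(C_1K^2)^{-1},\qquad R=\lceil\exp(C_3\log^{25}K)\rceil,
$$

*the result of (I1)–(I3) satisfies, for one choice of sign,*

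$$
\|\mathbf x\pm\Psi_1\|_{H^1}\le\varepsilon,\qquad0\le\langle\mathbf H_1\mathbf x,\mathbf x\rangle-E_1\le\varepsilon .
$$

*The total number of operations is at most $\exp(C\log^{25}(N/\varepsilon))$.*

The errors refer to the exact continuum eigenpair, and the energy error is that of the total energy. The proofs are completed in Sections 5.5 and 6.

The rank bound rests on the following construction. The path measure writes $\psi$ as an integral over trajectories. We fix the trajectories inside two space-time cones that open from the ends of the arc $(0,a)$. The remaining integral is then a product function up to a controlled correction. The trace norm of $\psi$, after removal of atypical paths, is therefore governed by how strongly the trajectories in the cones depend on their counterparts at negative times. Inequality (2.3) bounds this dependence by the cost of pushing the former to the right and the latter to the left. Since particles fluctuate only by powers of $\log N$, this cost is polylogarithmic.

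*Remark 3.3.* Applying Theorem 3.1(i) with $\varepsilon=2^{-m}$, $m\ge1$, and grouping the Schmidt coefficients accordingly shows that the entanglement entropy of any arc in the state $\Psi_1$ is at most $C\log^6N$.

## 4. Fluctuations of Particle Positions

By symmetry, the displacements $\xi_i$ have mean zero and a common variance $\sigma_s^2$ in the ground state.

**Proposition 4.1.** *We have $\sigma_s^2\le Cs^{-1}\log N$ for $0<s\le1$, and $\sigma_s^2\le C\log^{14}N$ for $0\le s\le1$.*

The first bound comes from the convexity of $v$. For small $s$, the second comes from the exclusion principle.

### 4.1. Variance bounds for discretized paths

Let $\delta=2^{-m}$ and let $T$ be a large integer. For functions on the grid $\delta\mathbb Z\cap[-T,T]$, a dot denotes the forward difference quotient and $\int$ denotes $\delta$ times the sum. Let $\Omega$ be the polytope of $\Sigma$-valued grid functions. Its facets are the sets $\{g_i(\tau)=0\}$. In this section, expectations refer to the probability measure on $\Omega$ with density proportional to $e^{-S}$, where

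$$
S(\xi)=\int\big(\tfrac12|\dot\xi|^2+sU(\xi)\big).
$$

As $\delta\to0$ and then $T\to\infty$, its marginals at finitely many dyadic times converge to those of the stationary process $\xi(\tau)$. All bounds below are uniform in $\delta$ and in sufficiently large $T$.

The measure is log-concave and cyclically symmetric, so $\mathbb E\xi_i(\tau)=0$ and $\mathbb Eg_i(\tau)=1$. By Borell's lemma [6], every affine function $Y$ satisfies

$$
\operatorname{Prob}\big(|Y|>t\,\mathbb E|Y|\big)\le2e^{-ct},\qquad t>0. \tag{4.1}
$$

Tangent vectors are grid functions $u$ with $\sum_iu_i(\tau)=0$, and we give them the Euclidean norm $\|u\|_*^2=\sum_i\int(\dot u_i^2+u_i^2)$. With $e_i=u_{i+1}-u_i$, (1.1) yields

$$
S''(u,u)\ge\sum_i\int\big(\dot u_i^2+s\Lambda^{-1}e^{-\Lambda g_i}e_i^2\big). \tag{4.2}
$$

Call a vector field $u\in H^1(\Omega)$ *admissible* if its trace on each facet is tangential, that is, $e_i(\tau)=0$ on $\{g_i(\tau)=0\}$. Set

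$$
\mathcal Q(u)=\mathbb E\big[S''(u,u)+\|\nabla u\|_{\rm HS}^2\big],
$$

where the Hilbert–Schmidt norm is induced by $\|\cdot\|_*$. The following is a standard form of the Brascamp–Lieb and Helffer–Sjöstrand argument [8, 19].

**Lemma 4.2.** *If $f$ is Lipschitz and $(\mathbb E\,\partial_uf)^2\le V\mathcal Q(u)$ for all admissible $u$, then $\operatorname{Var}f\le V$.*

*Proof.* Let $u$ be the gradient of the solution of the Neumann problem for $-\Delta+\nabla S\cdot\nabla$ with right-hand side $f-\mathbb Ef$. Then $\operatorname{Var}f=\mathbb E\,\partial_uf$. On a smooth convex domain, the weighted Reilly formula [22] expresses $\operatorname{Var}f$ as $\mathcal Q(u)$ plus a nonnegative boundary term.

Exhaust $\Omega$ by such domains and pass to the weak limit, as in [16, Section 3.2]. This shows that $u\in H^1(\Omega)$ and $\mathcal Q(u)\le\operatorname{Var}f$. The Neumann condition makes $u$ admissible. Hence $(\operatorname{Var}f)^2\le V\operatorname{Var}f$. ∎

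In particular, (4.2) gives, for every unit vector $b\in\mathbb R^N$,

$$
\operatorname{Var}\big(b\cdot\xi(\tau)-b\cdot\xi(\tau')\big)\le|\tau-\tau'|. \tag{4.3}
$$

We call positive random variables $\rho_{ik}$, indexed by $1\le i\le N$ and integers $0\le k\le T/4$, *resistances* if

$$
\sum_{i,k}\mathbb E\big[e_i(k)^2/\rho_{ik}\big]\le\mathcal Q(u)\quad\text{for all admissible }u .
$$

**Lemma 4.3.** *Suppose that there are resistances with $\mathbb E\rho_{ik}\le\rho$, where $\rho\ge1$ and $T\ge8N\sqrt\rho$. Then $\mathbb E\xi_i(0)^2\le C\sqrt\rho\log N$.*

*Proof.* Let $b\in\mathbb R^N$ be a normalized real Fourier mode of frequency $q=2\pi m/N\in(0,\pi)$. Summation by parts gives $b\cdot u=\theta\cdot e$ with $|\theta|\le C/q$.

Let $F=n^{-1}\sum_{0\le k<n}b\cdot\xi(k)$. By the Cauchy–Schwarz inequality and Lemma 4.2, $\operatorname{Var}F\le C\rho/(nq^2)$. By (4.3), $\operatorname{Var}(F-b\cdot\xi(0))\le n$. The choice $n=\lceil\sqrt\rho/q\rceil$ yields $\operatorname{Var}(b\cdot\xi(0))\le C\sqrt\rho/q$. Now sum over the $N-1$ modes and divide by $N$. ∎

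### 4.2. Resistances from the interaction

*Proof of the first bound in Proposition 4.1.* Let $\ell=\lceil A/s\rceil$, with $A\ge1$ to be chosen. Let $\bar g_{ik}$ be the average of $g_i$ over $I=[k,k+\ell)$.

By (4.2) and Lemma 4.2, the average of $\min\{g_i,\kappa\}$ over $I$ has variance at most $\Lambda e^{\Lambda\kappa}/A$. By (4.1), $\mathbb E(g_i-\kappa)_+\le Ce^{-c\kappa}$. Therefore

$$
\mathbb E|\bar g_{ik}-1|\le(\Lambda e^{\Lambda\kappa}/A)^{1/2}+Ce^{-c\kappa}.
$$

Choose first $\kappa$ and then $A$ large, depending only on $\Lambda$. Applying (4.1) to $\bar g_{ik}-1$, we obtain

$$
\mathbb E\,e^{4\Lambda\bar g_{ik}}\le C. \tag{4.4}
$$

For every $\tau\in I$,

$$
e_i(k)^2\le2e_i(\tau)^2+2\ell\int_I\dot e_i^2. \tag{4.5}
$$

At least half of the grid points in $I$ satisfy $g_i(\tau)\le2\bar g_{ik}$. Averaging (4.5) over these points and using $s\ell\ge1$ gives

$$
e_i(k)^2\le C\ell\,e^{2\Lambda\bar g_{ik}}\int_I\big(\dot e_i^2+se^{-\Lambda g_i}e_i^2\big).
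$$

Each time lies in at most $\ell$ of the intervals $I$. By (4.2), the variables $\rho^{(1)}_{ik}=Cs^{-2}e^{2\Lambda\bar g_{ik}}$ are therefore resistances. Lemma 4.3 applies, and the whole argument is unchanged if the time origin is moved to another grid point of $[-T/2,T/2]$. Thus

$$
\mathbb E\xi_i(\tau)^2\le Cs^{-1}\log N,\qquad|\tau|\le T/2. \tag{4.6}
$$

Passing to the limit proves the claim. ∎

### 4.3. Resistances from the exclusion principle

*Proof of the second bound in Proposition 4.1.* Let $\lambda_0=\log N$. For $s\ge\lambda_0^{-13}$, the first bound suffices. By Lemma 2.1(ii) and $|\xi_i|\le N$, the variance changes by at most $C$ on $0\le s\le N^{-7}$. We may thus assume $N^{-7}\le s\le\lambda_0^{-13}$.

Now let $\ell=2\lceil\lambda_0^4\rceil$, and let $\eta$ be the hat function of height one on $I=[k,k+\ell]$. Define the tangent vector $d=d^{ik}$ by $d_j=(\delta_{ij}-1/N)\eta$. For $k$ in a fixed residue class modulo $\ell$, these vectors are the orthogonal projections of the mutually orthogonal vectors $(\delta_{ij}\eta)_j$, whose squared norms are at most $C\ell$. Bessel's inequality and the one-dimensional Sobolev inequality give

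$$
\sum_{i,k}\max_\tau|\partial_{d^{ik}}e_i(\tau)|^2\le C\sum_{i,k}\|\partial_{d^{ik}}u\|_*^2\le C\ell^2\|\nabla u\|_{\rm HS}^2. \tag{4.7}
$$

Motion in the direction $d$ decreases $g_i$, increases $g_{i-1}$ and leaves the other gaps unchanged. The set of $t$ with $\xi+td\in\Omega$ is an interval of length

$$
L\le(g_{i-1}+g_i)(k+\ell/2).
$$

At its upper end, the line meets a facet $\{g_i(\tau_*)=0\}$ with $\tau_*\in I$. Let $o$ be the oscillation of $S$ on this segment. The quantities $L$, $o$ and $\tau_*$ depend only on the line.

Let $u$ be admissible. On almost every such segment, $e_i(\tau_*)$ is an $H^1$ function that vanishes at the upper end. By Friedrichs' inequality, the conditional expectation of $e_i(\tau_*)^2$ on the segment is at most $L^2e^o$ times that of $|\partial_de_i(\tau_*)|^2$. Together with (4.5) and (4.7), this shows that

$$
\rho^{(2)}_{ik}=C\ell^2(1+L^2)e^o
$$

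are resistances.

It remains to estimate $L$ and $o$. Let $Y=\int\dot\xi_i\dot\eta$, and let $M$ be the average of $1+\max_j|\xi_j|$ over $I$. By (1.2), $\sum_j|v'(y-x_j)|\le C(1+\max_j|\xi_j|)$ uniformly in $y$. Differentiating $S$ along the segment, we obtain

$$
o\le CL\big(|Y|+L/\ell+s\ell M\big).
$$

By Lemma 4.2, the centred variable $Y$ has variance at most $4/\ell$. By (4.1), (4.6) and Jensen's inequality, $\mathbb E\exp(cM\sqrt{s/\lambda_0})\le CN$. Using (4.1) for $Y$ and for the gaps, we find that outside an event of probability $N^{-28}$,

$$
L\le C\lambda_0,\qquad|Y|\le C\lambda_0\ell^{-1/2},\qquad M\le C\lambda_0^{3/2}s^{-1/2}.
$$

In that case $o\le C(1+s^{1/2}\lambda_0^{13/2})\le C$, and so $\rho^{(2)}_{ik}\le C\lambda_0^{10}$.

The variables $\rho_{ik}=2\min\{\rho^{(1)}_{ik},\rho^{(2)}_{ik}\}$ are again resistances. On the exceptional event we use (4.4) and the Cauchy–Schwarz inequality, which gives

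$$
\mathbb E\rho_{ik}\le C\lambda_0^{10}+Cs^{-2}N^{-14}\le C\lambda_0^{10}.
$$

Lemma 4.3 yields $\sigma_s^2\le C\lambda_0^6$ in this range of $s$. ∎

## 5. Rank Estimates Across Spatial Cuts

Fix $s\in[0,1]$, $a\in(0,N)$ and $\varepsilon\in(0,\frac12]$. With a sufficiently large constant $C_0$, set

$$
\lambda=\log(N/\varepsilon),\qquad h=C_0(1+\sigma_s)\lambda,\qquad t_0=(\varepsilon/N)^4 .
$$

**Theorem 5.1.** *There is $\Phi\in\bigwedge^NL^2(\mathbb T)$ with $\|\Psi_s-\Phi\|\le3\varepsilon$ and $\operatorname{rank}_a\Phi\le\exp(Ch^3\lambda)$.*

Up to a null set, $\mathcal D$ is the union of the sectors

$$
\mathcal D_n=\{0<x_1<\dots<x_n<a\}\times\{a<x_{n+1}<\dots<x_N<N\},\qquad0\le n\le N .
$$

Ranks and trace norms $\|\cdot\|_{\rm tr}$ of functions on $\mathcal D_n$ refer to this product structure. In Sections 5.1–5.4 we assume $N\ge24h$.

### 5.1. Typical paths

We call a path *typical* if for every $i=1,\dots,N$,

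$$
\begin{aligned}
|X_i(\tau)-i|&\le h&&\text{for }0\le\tau\le N,\\
|X_i(\tau)-X_i(0)|&\le h\sqrt{\tau\vee t_0}&&\text{for }0\le\tau\le1,\\
|X_i(0)-y|_{\mathbb T}&>h\sqrt{t_0}&&\text{for }y\in\{0,a\}.
\end{aligned} \tag{5.1}
$$

**Lemma 5.2.** *We have $\mathbb P(X(0)\in\mathcal D,\ X\text{ is not typical})\le\varepsilon^2$. Moreover, in the ground state, $\max_i|\xi_i|>h-2$ has probability at most $1/(2N)$.*

*Proof.* Relabelling-invariant events have the same probability for all fundamental domains, so for these we may take $0\le\bar x(0)<1$. The bounds (4.1) and (4.3) pass to the limit process. They give exponential tails for $\xi_i(\tau)/\sigma_s$ and for $(X_i(\tau)-X_i(\tau'))/|\tau-\tau'|^{1/2}$. This proves the second claim. By dyadic chaining, the oscillation of $X_i$ on an interval $I$ exceeds $t|I|^{1/2}$ with probability at most $Ce^{-ct}$.

A union bound now shows that, outside an invariant event of probability $\varepsilon^2/2$, the following hold for all $i$:

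- $|\xi_i(k)|\le C\sigma_s\lambda$ and $|\bar x(k)-\bar x(0)|\le C\lambda$ for $k=0,\dots,N$;
- the oscillation of $X_i$ on $I$ is at most $C\lambda|I|^{1/2}$, for $I=[k,k+1]\subset[0,N]$ and for $I=[0,2^{-m}]\supset[0,t_0]$.

If $X(0)\in\mathcal D$, then $|\bar x(0)|\le1+\max_i|\xi_i(0)|$. The first two conditions in (5.1) follow for large $C_0$. Since the particle density is one, the third fails with probability at most $4h\sqrt{t_0}\le\varepsilon^2/2$. ∎

### 5.2. Approximate factorization

Fix $n$ with $12h<n<N-12h$. We call the particles $1,\dots,n$ *left* and the others *right*. Let

$$
t_i=\max\{t_0,\operatorname{dist}(i,\{0,n,N\})\},\qquad Z=\big(X_i|_{[t_i,N]}\big)_{i=1}^N .
$$

We call $Z$ the *record* of the path. It describes the path in the two cones of Section 3.2. Before time one, only the particles $n$ and $N$ are recorded. The record of the reversed path $X(-\,\cdot)$ is denoted by $Z'$.

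For $p\in\{n,N\}$, fix $c_p\in\sqrt{t_0}\,\mathbb Z$ with $|c_p-p|\le2h$. Let $G$ be the event that $X$ is typical, that $X(0)\in\mathcal D_n$, and that $X_p(t_0)\in[c_p,c_p+\sqrt{t_0})$ for both $p$. On $G$ we have $z^-\le Z\le z^+$, where

$$
z_p^\pm(\tau)=c_p\pm3h\sqrt\tau\quad(t_0\le\tau<1),\qquad z_i^\pm(\tau)=i\pm h\quad(\tau\ge1).
$$

Let $\nu$ be the product of the Wiener measures on the intervals $[t_i,N]$, each with Lebesgue initial distribution. For Borel sets $A$ of records, the Feynman–Kac formula gives

$$
\psi(x)\,\mathbb P_x(G,\ Z\in A)=\int_A\psi_z(x)\,\nu(dz), \tag{5.2}
$$

where

$$
\psi_z(x)=e^{NE_s}\psi(z(N))\int\mathbf 1_G(X)\,\mathbf 1\{X\subset\mathcal C\}\,e^{-s\int_0^NU(X)\,d\tau}\prod_i\mathbb W_i(d\gamma_i).
$$

Here $\mathbb W_i$ is the unnormalized Brownian bridge measure from $x_i$ to $z_i(t_i)$ in time $t_i$, and $X_i$ is $\gamma_i$ followed by $z_i$.

**Lemma 5.3.** *For every record $z$, we have $\|\psi_z\|_{\rm tr}\le e^{Ch^3}\|\psi_z\|$.*

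*Proof.* For fixed $z$, the factor $\mathbf 1_G$ is a function of the left bridges times a function of the right bridges. The only ordering constraints between the two groups are $X_n<X_{n+1}$ and $X_N<X_1+N$. On $[0,t_0]$ they follow from (5.1), because no particle reaches $0$ or $a$. On $[t_0,N]$, each involves only one bridge, because $X_n$ and $X_N$ are recorded. Hence the two groups are coupled only through

$$
W=s\sum_{i\le n<j}\int_0^{t_i\wedge t_j}v(\gamma_j(\tau)-\gamma_i(\tau))\,d\tau .
$$

For each $d\ge1$, at most $2d$ of these pairs have $|j-i|_{\mathbb T}=d$, and each of them satisfies $t_i\wedge t_j\le d$.

Say that a function has *weight* at most $M$ if it is an integral, against a measure of total variation at most $M$, of products of a left and a right function of modulus at most one. Weights are subadditive and submultiplicative.

For $d\le4h$ we use the Fourier series of $v$. For $0\ne q\in(2\pi/N)\mathbb Z$,

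$$
q^2\int_0^Nv(r)\cos(qr)\,dr=\int_0^Nv''(r)(1-\cos qr)\,dr\ge0 .
$$

Thus the Fourier coefficients are nonnegative and sum to $v(0)$. It follows that $v(y'-y)$ has weight at most $\Lambda$.

For $d>4h$, $|y-i|\le h$ and $|y'-j|\le h$, we write

$$
v(y'-y)=v(j-y)+v(y'-i)-v(j-i)-\int_i^y\!\int_j^{y'}v''(t'-t)\,dt'\,dt .
$$

By (1.1), the double integral has weight at most $Ch^2d^{-3}$.

Consequently, on $G$, the function $W$ is the sum of a left function, a right function and a function $W_0$ of weight at most

$$
M=C\sum_{d\le4h}d^2+C\sum_{4h<d\le N}\frac{h^2}d\le Ch^3 .
$$

Omitting $W_0$ from the definition of $\psi_z$ gives a product $\psi_{\rm L}\otimes\psi_{\rm R}$ of nonnegative functions. Since $e^{-W_0}$ has weight at most $e^M$, the function $\psi_z$ is an integral, of total variation at most $e^M$, of products whose factors are dominated by $\psi_{\rm L}$ and $\psi_{\rm R}$. Therefore $\|\psi_z\|_{\rm tr}\le e^M\|\psi_{\rm L}\otimes\psi_{\rm R}\|$. Finally, $|W_0|\le M$ implies $\psi_{\rm L}\otimes\psi_{\rm R}\le e^M\psi_z$ pointwise. ∎

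### 5.3. Comparison of past and future

The next lemma is the central step. It bounds the norms $\|\psi_z\|$ in terms of the single number

$$
q_*=\mathbb P(Z\ge z^+,\ Z'\le z^-).
$$

**Lemma 5.4.** *We have $\int\|\psi_z\|\,\nu(dz)\le2h\,q_*^{-1/2}$.*

*Proof.* Let $B=\{z:z^-\le z\le z^+\}$. Since $X_1(N)$ has Lebesgue marginal, $\mathbb P(Z\in B)\le2h$. We claim that for all Borel sets $A\subset B$,

$$
q_*\,\mathbb P(Z\in A,\ Z'\in A)\le\mathbb P(Z\in A)^2. \tag{5.3}
$$

Suppose that a path $X$ satisfies $Z,Z'\in A$ and that a path $Y$ satisfies $Z\ge z^+$, $Z'\le z^-$. Then $X\wedge Y$ has the same record $Z$ as $X$, and $X\vee Y$ has the same record $Z'$ as $X$. The same is true if all conditions are imposed only at finitely many times.

For compact $A$ and a finite set of times $\mathcal T\ni N$, let $A_{\mathcal T}$ consist of the records that agree on $\mathcal T$ with an element of $A$. By Lemma 2.2 and (2.3),

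$$
q_*\,\mathbb P(Z\in A_{\mathcal T},\ Z'\in A_{\mathcal T})\le\mathbb P(Z'\in A_{\mathcal T})\,\mathbb P(Z\in A_{\mathcal T}).
$$

As $\mathcal T$ increases to a dense set, $A_{\mathcal T}$ decreases to $A$. Since $Z$ and $Z'$ have the same law, (5.3) follows for compact $A$. Inner regularity extends it to Borel sets.

By (5.2), the Markov property and reversibility,

$$
\Big\|\int_A\psi_z\,\nu(dz)\Big\|^2\le\int_{\mathcal C}\psi(x)^2\,\mathbb P_x(Z\in A)^2\,dx=\mathbb P(Z\in A,\ Z'\in A).
$$

Let $p_Z$ be the density of the law of $Z$ with respect to $\nu$. For every $f\ge0$ with $\|f\|=1$, we obtain from (5.3)

$$
\int_A\langle f,\psi_z\rangle\,\nu(dz)\le q_*^{-1/2}\int_Ap_Z\,d\nu .
$$

Since $A$ is arbitrary, the integrands satisfy the same inequality almost everywhere on $B$. Taking a countable dense set of such $f$ gives $\|\psi_z\|\le q_*^{-1/2}p_Z(z)$ almost everywhere on $B$. Outside $B$ we have $\psi_z=0$, and integration completes the proof. ∎

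### 5.4. The cost of a displacement

**Lemma 5.5.** *We have $q_*\ge\exp(-Ch^3\lambda)$.*

*Proof.* We deform a localized ground state by increasing maps of the line. Such maps preserve the order of the particles.

*Step 1: localization.* Let $\chi=\min\{1,(h-1-\max_i|\xi_i|)_+\}$, and let $\phi_1$ be $\chi\psi$ normalized over a fundamental domain. By Lemma 5.2 and the identity

$$
\langle\chi\psi,(H_s-E_s)\chi\psi\rangle=\tfrac12\|\psi\nabla\chi\|^2,
$$

we have $\phi_1\le2\psi$, and the energy of $\phi_1$ is at most $E_s+1/N$.

Let $\zeta(t)=\cos(\pi t/2)\mathbf 1_{|t|\le1}$ and $\phi=\zeta(\bar x)\phi_1$, extended by zero outside $\mathcal C$. The integer translates of $\zeta^2$ sum to $1$, and those of $\zeta'^2$ sum to $\pi^2/4$. Hence $\phi\in H^1(\mathbb R^N)$ has norm one, energy at most $E_s+C/N$, and $\|\nabla\phi\|^2\le CN$. It is supported in

$$
\mathcal B=\{x\in\overline{\mathcal C}:|x_i-i|\le h\text{ for all }i\}.
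$$

For smooth $N$-periodic $g$, we have

$$
\begin{gathered}
\sum_i\int g(x_i)\phi^2=\int_0^Ng,\qquad\sum_i\int g(x_i)|\partial_i\phi|^2=\frac{\|\nabla\phi\|^2}N\int_0^Ng,\\
\sum_i\int g(x_i)\,\phi\,\partial_i\phi=0,\qquad\sum_i\int g(x_i)\,(\partial_iU)\,\phi^2=0 .
\end{gathered} \tag{5.4}
$$

To see this, sum over relabellings. This removes $\zeta$ and leaves an integral over a fundamental domain. Since $\phi_1$ is translation invariant, each left-hand side is a translation-invariant functional of $g$, hence a multiple of $\int_0^Ng$. The multiple is found by taking $g=1$.

*Step 2: energy of a deformation.* Let $F=\mathrm{id}+f$, with $f$ smooth and $N$-periodic, $F'>0$ and $|f'|\le C$. We apply $F$ to each coordinate and define $\phi^F$ by

$$
\phi^F(F(x))\prod_iF'(x_i)^{1/2}=\phi(x).
$$

A change of variables and (5.4) give

$$
\|\nabla\phi^F\|^2=\sum_i\int\frac1{F'(x_i)^2}\Big|\partial_i\phi-\frac{F''(x_i)}{2F'(x_i)}\phi\Big|^2=\frac{\|\nabla\phi\|^2}N\int_0^N\frac1{F'^2}+\frac14\int_0^N\frac{F''^2}{F'^4}.
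$$

Since $\int_0^Nf'=0$ and $F'^{-2}-1+2f'=f'^2(3+2f')F'^{-2}$, it follows that

$$
\|\nabla\phi^F\|^2-\|\nabla\phi\|^2\le C\int_0^N\Big(\frac{f'^2}{F'^2}+\frac{f''^2}{F'^4}\Big). \tag{5.5}
$$

*Step 3: choice of the maps.* Fix a smooth odd function $Q$ with $Q=0$ on $[0,3]$, $Q'>0$ on $(3,\infty)$, $Q(y)=y$ for $y\ge4$, and $Q'(y)=e^{-1/(y-3)}$ just to the right of $3$. There we have $Q''=Q'\log^2Q'$. Distinguishing the cases $Q'\ge\theta$ and $Q'<\theta$ gives

$$
(1-\theta)|Q''|\le C\log^2(2/\theta)\,\big(\theta+(1-\theta)Q'\big),\qquad0<\theta\le1. \tag{5.6}
$$

Let $k$ be the $N$-periodic function that equals $c_p+hQ((y-c_p)/h)-y$ for $|y-c_p|\le4h$, $p\in\{n,N\}$, and vanishes elsewhere. The two intervals are disjoint modulo $N$ by the choice of $n$.

Let $\beta$ be a smooth cutoff with values in $[0,1]$, equal to one on $[-1,1]$ and supported in $[-2,2]$. Set

$$
\beta_\ell(y)=1-\prod_{m\in\{0,n\}+N\mathbb Z}\Big(1-\beta\Big(\frac{y-m}\ell\Big)\Big).
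$$

This function equals one within distance $\ell$ of $\{0,n\}+N\mathbb Z$ and vanishes beyond distance $2\ell$. It satisfies $|\partial_y\beta_\ell|+|\partial_\ell\beta_\ell|+\ell|\partial_y^2\beta_\ell|\le C/\ell$.

Let $\theta(\tau)=\min\{1,\sqrt{|\tau|\vee t_0}\}$ and $\ell(\tau)=Ah+|\tau|$. Let $b$ be the odd function that equals $6h\theta(\tau)$ for $\tau\ge t_0$ and is linear on $[-t_0,t_0]$. Define

$$
F_\tau=\mathrm{id}+f_\tau,\qquad f_\tau=(1-\theta(\tau))\,k+b(\tau)\,\beta_{\ell(\tau)} .
$$

We fix the constant $A\ge6$ so large that $|b\,\partial_y\beta_\ell|\le\frac12$. Since $\beta_\ell=1$ on the support of $k$, we have $F_\tau'\ge\theta(\tau)/2$.

For $t_0\le\tau<1$ and $|y-p|\le h$,

$$
F_\tau(y)=c_p+\sqrt\tau\,(y-c_p)+6h\sqrt\tau\ge z_p^+(\tau).
$$

For $\tau\ge1\vee t_i$ and $|y-i|\le h$, we have $F_\tau(y)=y+6h\ge z_i^+(\tau)$. The reverse inequalities with $z^-$ hold at negative times. Thus every path with $X(\tau)\in F_\tau(\mathcal B)$ for all $\tau$ satisfies $Z\ge z^+$ and $Z'\le z^-$.

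The maps $F_{\pm N}$ are translations, so $\phi^{F_{\pm N}}\le2\psi$. Also, almost every Brownian path that stays in $\overline{\mathcal C}$ stays in $\mathcal C$. By (2.2), Lemma A.1 and (5.4), we obtain $q_*\ge\frac14\exp(-\int_{-N}^N\mathcal A(\tau)\,d\tau)$, where

$$
\mathcal A(\tau)=\tfrac12\|\nabla\phi^{F_\tau}\|^2+s\int U(F_\tau(x))\,\phi^2\,dx-E_s+\tfrac12\int_0^N|\partial_\tau f_\tau|^2 .
$$

*Step 4: the action.* In $\mathcal B$ and in $F_\tau(\mathcal B)$, each particle is within $Ch$ of its label. Therefore, for every $y$,

$$
\sum_j(1+|y-x_j|_{\mathbb T})^{-1}\le C(h+\log N)\le Ch. \tag{5.7}
$$

Let $|\tau|\le1$. Then $f_\tau$ is supported on a set of measure at most $Ch$ per period, and

$$
|f_\tau'|\le C,\qquad|f_\tau''|\le C\lambda^2F_\tau'/h,\qquad|\partial_\tau f_\tau|\le Ch/\theta,
$$

where the second bound uses (5.6). Only $Ch$ particles are moved, so by (1.2) and (5.7), $U$ increases by at most $Ch^2$. With (5.5) and $\lambda\le h$, we obtain $\mathcal A(\tau)\le Ch^3\theta(\tau)^{-2}$. The integral of this bound over $[-1,1]$ is at most $Ch^3\lambda$.

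Let $|\tau|\ge1$. Then $f_\tau=\pm6h\beta_\ell$ is supported on a set of measure at most $C\ell$ per period, and $|f_\tau'|$, $|f_\tau''|$, $|\partial_\tau f_\tau|$ are at most $Ch/\ell$. The increase in kinetic energy and the last term of $\mathcal A$ are thus at most $Ch^2/\ell$.

Expand $U(F_\tau(x))$ to second order around $x$. The linear term has mean zero by (5.4). Since $|f_\tau'|\le\frac12$, distances on $\mathbb T$ change by at most half their value. By (1.1), the remainder for a pair at distance $r$ is therefore at most $C(h/\ell)^2(1+r)^{-1}$. At most $C\ell$ particles are moved, so by (5.7) the remainders sum to at most $Ch^3/\ell$.

Hence $\mathcal A(\tau)\le C/N+Ch^3/\ell(\tau)$ for $1\le|\tau|\le N$. The integral of this bound is again at most $Ch^3\lambda$. ∎

### 5.5. Rank bounds

*Proof of Theorem 5.1.* First consider a sector with $n\le12h$. In each of the first $n$ variables of $\Psi_s$, project onto the cosine modes of $(0,a)$ of frequency at most $\kappa=C\sqrt N/\varepsilon$. This preserves antisymmetry in these variables and gives rank at most $(1+N\kappa)^n\le e^{Ch\lambda}$. The squared error is at most $\kappa^{-2}\|\nabla\psi\|^2_{L^2(\mathcal D_n)}$. Sectors with $N-n\le12h$ are treated in the same way on $(a,N)$. By Lemma 2.1(iii), the total error in these sectors is at most $\varepsilon$. If $N<24h$, there are no other sectors.

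On the remaining sectors, replace $\psi$ by

$$
\tilde\psi(x)=\psi(x)\,\mathbb P_x(X\text{ is typical}).
$$

By Lemma 5.2, the error is at most $\varepsilon$. The function $\tilde\psi$ is the sum of the functions $\psi(x)\mathbb P_x(G)$ over at most $CNh^2/t_0\le e^{C\lambda}$ choices of $(n,c_n,c_N)$. By (5.2) and Lemmas 5.3–5.5, the sum of its singular values over all these sectors satisfies

$$
\|\tilde\psi\|_{\rm tr}\le e^{C\lambda}\cdot e^{Ch^3}\cdot2h\,e^{Ch^3\lambda}\le e^{Ch^3\lambda}.
$$

Keeping the $r$ largest singular values causes an error of at most $\|\tilde\psi\|_{\rm tr}/\sqrt r$. We take $r=\lceil\|\tilde\psi\|_{\rm tr}^2/\varepsilon^2\rceil$. ∎

*Proof of Theorem 3.1(i).* Apply Theorem 5.1 with $\varepsilon/3$. By Proposition 4.1, we have $h\le C\lambda^{3/2}$ for $s=1$, and $h\le C\lambda^8$ for all $s\in[0,1]$. ∎

## 6. Convergence of the Truncated Iteration

### 6.1. Discretization

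Let $\mathbf w_s=P^{\otimes N}\Psi_s\in\mathcal F_N^K$.

**Lemma 6.1.** **(i)** *Let $\Phi\in\bigwedge^mL^2(\mathbb T)$ and $a=kN/K$, where $1\le k<K$. Then the $k$-th matricization of $P^{\otimes m}\Phi$ has rank at most $2^8\operatorname{rank}_a\Phi$.*

**(ii)** *For $\mathbf x\in\mathcal F_N^K$, we have $\|\mathbf x\|_{H^1}\le CK\|\mathbf x\|$. Moreover, $E_s\le\mathbf H_s\le CK^2$ and*

$$
\|\Psi_s-\mathbf w_s\|_{H^1}\le CN^5K^{-2},\qquad\|(\mathbf H_s-E_s)\mathbf w_s\|\le CN^6K^{-1}.
$$

*Proof.* Regard $P$ as a map from $L^2(0,a)\oplus L^2(a,N)$ to $\mathbb R^k\oplus\mathbb R^{K-k}$. At most four orbitals of each group extend into the other arc. Thus $P$ is a block diagonal map plus at most eight maps $e\langle f,\cdot\rangle$, where each of $e$ and $f$ belongs to one summand.

The induced maps $\Gamma(\cdot)$ on Fock space satisfy

$$
\Gamma(P_0+e\langle f,\cdot\rangle)=\Gamma(P_0)+a^*(e)\,\Gamma(P_0)\,a(f)
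$$

for any one-particle map $P_0$. The operators $a^*(e)$ and $a(f)$ are tensor products across the cut, and so is $\Gamma(P_0)$ for block diagonal $P_0$. Hence $\Gamma(P)$ is a sum of at most $2^8$ tensor products, which proves (i).

In (ii), the bounds on $\|\mathbf x\|_{H^1}$ and $\mathbf H_s$ follow from (2.1) and the variational principle. Let $P_i$ be $P$ acting in the variable $x_i$, and let $\Pi_i=\prod_{j\ne i}P_j$. Then $1-P^{\otimes N}\le\sum_j(1-P_j)$, the same holds for $1-\Pi_i$, and

$$
\partial_i(\Psi_s-\mathbf w_s)=(1-\Pi_i)\,\partial_i\Psi_s+\Pi_i\,\partial_i(1-P_i)\Psi_s .
$$

With (2.1), this gives $\|\Psi_s-\mathbf w_s\|_{H^1}\le C(N/K)^2\|\Psi_s\|_{H^3}\le CN^5K^{-2}$. Finally, for $\|\mathbf x\|=1$,

$$
|\langle\mathbf x,(\mathbf H_s-E_s)\mathbf w_s\rangle|=|\langle\mathbf x,(H_s-E_s)(\mathbf w_s-\Psi_s)\rangle|\le C(K+N^2)N^5K^{-2}\le CN^6K^{-1}.\qquad∎
$$

*Proof of Theorem 3.1(ii).* Let $\varepsilon'=c\varepsilon K^{-3/2}$. By part (i) of the theorem and Lemma 6.1(i), each matricization of $\mathbf w_1$ is within $\varepsilon'$ of a matrix of rank $R\le\exp(C\log^6(K/\varepsilon))$. Thus $\mathbf y=\operatorname{trunc}_R\mathbf w_1$ satisfies $\|\mathbf y-\mathbf w_1\|\le\sqrt K\varepsilon'$. Lemma 6.1(ii) gives the claim. ∎

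### 6.2. Overlap estimates and complexity

The next lemma is a variant of the trimming estimate in [25].

**Lemma 6.2.** *Let $\|\mathbf w\|\le1$, and let each matricization of $\mathbf w$ be within $\varepsilon'$ of a matrix of rank $r$. Then every $\mathbf x$ satisfies $\|\operatorname{trunc}_R\mathbf x\|\le\|\mathbf x\|$ and*

$$
|\langle\mathbf w,\mathbf x-\operatorname{trunc}_R\mathbf x\rangle|\le K\big(\varepsilon'+\sqrt{r/R}\big)\|\mathbf x\|. \tag{6.1}
$$

*Proof.* Each step of the sweep is an orthogonal projection. The part discarded at cut $k$ has norm at most $\|\mathbf x\|$, and its $k$-th matricization has spectral norm at most $\|\mathbf x\|/\sqrt R$. The best rank-$r$ approximation of the same matricization of $\mathbf w$ has trace norm at most $\sqrt r$. Summing the resulting bounds over $k$ gives (6.1). ∎

*Proof of Theorem 3.2.* Choose $C_1$ so that $\omega\mathbf H_s\le\frac12$ for all $s$. Let $\Theta^m=a^*(f_m)\cdots a^*(f_2)f_1$. For odd $m\ge3$, this is a dilation of the free ground state of $m$ particles, so Theorem 3.1(i) with $s=0$ applies to it. Changing the common sign of all $\Psi_s$ if necessary, we have $\Theta^N=\Psi_0$.

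We use Theorem 3.1(i) and Lemma 6.1(i) with $\varepsilon'=K^{-4}/2$. For large $C_3$, the right-hand side of (6.1) is then at most $K^{-3}\|\mathbf x\|$ for all $\mathbf w=\mathbf w_s$ and all $\mathbf w=P^{\otimes m}\Theta^m$.

In (I1), all tensors have norm at most one, and $\|a^*(f_m-Pf_m)\|\le C(N/K)^2$. Each step therefore lowers the overlap $\langle\Theta^m,\mathbf y^m\rangle$ by at most $C(N/K)^2+K^{-3}$. Set $\alpha_j=\langle\mathbf w_{s_j},\mathbf x^j\rangle=\langle\Psi_{s_j},\mathbf x^j\rangle$. For large $C_2$, we obtain $\alpha_0\ge\frac12$.

Consider step $j$ of (I2), write $s=s_j$, and let

$$
e_j=\langle\mathbf H_s\mathbf x^{j-1},\mathbf x^{j-1}\rangle-E_s,\qquad\mathbf M=\frac{1-\omega\mathbf H_s}{1-\omega E_s}.
$$

Since $0\le\mathbf M\le1$, we have

$$
\|\operatorname{trunc}_R\mathbf M\mathbf x^{j-1}\|^2\le\langle\mathbf M\mathbf x^{j-1},\mathbf x^{j-1}\rangle\le1-\omega e_j .
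$$

The overlap can decrease through the change of $s$, through the residual of $\mathbf w_s$, and through truncation. By Lemmas 2.1(ii), 6.1(ii) and 6.2,

$$
\langle\mathbf w_s,\operatorname{trunc}_R\mathbf M\mathbf x^{j-1}\rangle\ge\alpha_{j-1}-\beta,\qquad\beta=CN^6K^{-3}\le\tfrac18 .
$$

If $\alpha_{j-1}\ge\frac12$, the normalization is therefore well defined, and

$$
\alpha_j\ge(\alpha_{j-1}-\beta)(1+\omega e_j/2)\ge\alpha_{j-1}-\beta+\omega e_j/8. \tag{6.2}
$$

We show by induction that $\alpha_j\ge\frac12$ for all $j$. This is clear from (6.2) if $\alpha_{j-1}\ge\frac58$. Otherwise $|\langle\Psi_s,\mathbf x^{j-1}\rangle|\le\frac34$, and Lemma 2.1(i) gives $e_j\ge\frac7{16}N^{-3}$. For large $C_2$, this exceeds $8\beta/\omega\le CN^6/K$, and so $\alpha_j\ge\alpha_{j-1}$.

Summing (6.2) over $J<j\le2J$ shows that the returned tensor has excess energy

$$
e=\langle\mathbf H_1\mathbf x,\mathbf x\rangle-E_1\le\frac8\omega\Big(\beta+\frac1J\Big)\le\frac{CN^6}K .
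$$

Its overlap with $\Psi_1$ is positive, so the gap bound yields $\|\mathbf x-\Psi_1\|^2\le2N^3e$. Since $U\ge0$,

$$
\tfrac12\|\nabla(\mathbf x-\Psi_1)\|^2\le e+E_1\|\mathbf x-\Psi_1\|^2\le CN^5e\le CN^{11}/K .
$$

Both error bounds follow for large $C_2$.

There are $O(K^3)$ steps, and all intermediate ranks are $O(K^2R)$. The total cost is thus polynomial in $K$ and $R$. Since $\log K\le C\log(N/\varepsilon)$, the complexity bound follows. ∎

## 7. Conclusions

For homogeneous spinless Fermi gases on a ring with odd particle number and an interaction satisfying Assumption 1.1, we have bounded both the best approximation ranks and the total cost of a low-rank eigenvalue solver quasi-polynomially in $N/\varepsilon$. The bounds hold at every fixed density and interaction strength, and they allow a Coulomb tail.

The exponents $6$ and $25$ have not been optimized, and the parameters in Theorem 3.2 are not meant for practical computation. We have not obtained the polynomial ranks suggested by conformal field theory. The loss arises mainly in Lemma 5.4, which compares each record with an envelope of all typical records. External potentials and walls are not covered, because the estimates use translation invariance, cyclic symmetry and convexity. Spin and interactions that are unbounded at contact also remain open.

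## References

[1] M. Aizenman and S. Warzel, *Entanglement entropy bounds for pure states of rapid decorrelation*, arXiv:2406.10194.

[2] B. Andrews and J. Clutterbuck, *Proof of the fundamental gap conjecture*, J. Amer. Math. Soc. 24 (2011).

[3] I. Arad, A. Kitaev, Z. Landau and U. Vazirani, *An area law and sub-exponential algorithm for 1D systems*, arXiv:1301.1162.

[4] M. Bachmayr, M. Götte and M. Pfeffer, *Particle number conservation and block structures in matrix product states*, Calcolo 59 (2022).

[5] M. Bachmayr, S. Krämer and M. Pfeffer, *Low-rank eigenvalue solvers for block-sparse matrix product states*, arXiv:2604.16118.

[6] C. Borell, *Convex measures on locally convex spaces*, Ark. Mat. 12 (1974).

[7] H. J. Brascamp and E. H. Lieb, *Some inequalities for Gaussian measures and the long-range order of the one-dimensional plasma*, in Functional Integration and Its Applications, Clarendon Press, 1975.

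[8] H. J. Brascamp and E. H. Lieb, *On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation*, J. Funct. Anal. 22 (1976).

[9] P. Calabrese and J. Cardy, *Entanglement entropy and quantum field theory*, J. Stat. Mech. (2004), P06002.

[10] M. Casula, S. Sorella and G. Senatore, *Ground state properties of the one-dimensional Coulomb gas using the lattice regularized diffusion Monte Carlo method*, Phys. Rev. B 74 (2006).

[11] S. L. Chandra, D. Wang and C. Zhang, *Ground state energy estimation and preparation by the truncated power method*, arXiv:2610.05627.

[12] A. Cohen, *Numerical Analysis of Wavelet Methods*, North-Holland, 2003.

[13] M. D. Donsker and S. R. S. Varadhan, *Asymptotic evaluation of certain Markov process expectations for large time, I*, Comm. Pure Appl. Math. 28 (1975).

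[14] G. Friesecke, B. R. Graswald and Ö. Legeza, *Exact matrix product state representation and convergence of a fully correlated electronic wavefunction in the infinite basis limit*, arXiv:2112.10210.

[15] G. R. Grimmett, T. J. Osborne and P. F. Scudo, *Entanglement in the quantum Ising model*, J. Stat. Phys. 131 (2008).

[16] P. Grisvard, *Elliptic Problems in Nonsmooth Domains*, Pitman, 1985.

[17] M. B. Hastings, *An area law for one-dimensional quantum systems*, J. Stat. Mech. (2007), P08024.

[18] M. B. Hastings, *Quantum adiabatic computation with a constant gap is not useful in one dimension*, Phys. Rev. Lett. 103 (2009).

[19] B. Helffer and J. Sjöstrand, *On the correlation for Kac-like models in the convex case*, J. Stat. Phys. 74 (1994).

[20] B.-Q. Jin and V. E. Korepin, *Quantum spin chain, Toeplitz determinants and the Fisher–Hartwig conjecture*, J. Stat. Phys. 116 (2004).

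[21] S. Karlin and Y. Rinott, *Classes of orderings of measures and related correlation inequalities I*, J. Multivariate Anal. 10 (1980).

[22] A. V. Kolesnikov and E. Milman, *Brascamp–Lieb-type inequalities on weighted Riemannian manifolds with boundary*, J. Geom. Anal. 27 (2017).

[23] T. Kuwahara, Á. M. Alhambra and A. Anshu, *Improved thermal area law and quasilinear time algorithm for quantum Gibbs states*, Phys. Rev. X 11 (2021).

[24] T. Kuwahara and K. Saito, *Area law of noncritical ground states in 1D long-range interacting systems*, Nat. Commun. 11 (2020).

[25] Z. Landau, U. Vazirani and T. Vidick, *A polynomial time algorithm for the ground state of one-dimensional gapped local Hamiltonians*, Nat. Phys. 11 (2015).

[26] A. Magazinov and R. Peled, *Concentration inequalities for log-concave distributions with applications to random surface fluctuations*, Ann. Probab. 50 (2022).

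[27] I. V. Oseledets, *Tensor-train decomposition*, SIAM J. Sci. Comput. 33 (2011).

[28] C.-E. Pfister, *On the symmetry of the Gibbs states in two dimensional lattice systems*, Comm. Math. Phys. 79 (1981).

[29] F. Verstraete and J. I. Cirac, *Matrix product states represent ground states faithfully*, Phys. Rev. B 73 (2006).

[30] H. Yserentant, *Regularity and Approximability of Electronic Wave Functions*, Lecture Notes in Math. 2000, Springer, 2010.

[31] X.-T. Yuan and T. Zhang, *Truncated power method for sparse eigenvalue problems*, J. Mach. Learn. Res. 14 (2013).

## Appendix A. A Lower Bound for Feynman–Kac Integrals

The following is a time-dependent version of the change-of-drift bound of Donsker and Varadhan [13]. We use $\phi$, $\mathcal B$ and $F_\tau$ from the proof of Lemma 5.5, and we set $\phi_\tau=\phi^{F_\tau}$. The density $\phi_\tau^2$ is transported by the velocity field $w_\tau$ with components $(\partial_\tau F_\tau)(F_\tau^{-1}(x_i))$.

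**Lemma A.1.** *Let $V=sU-E_s$, and let $\mathcal E$ be the set of paths with $X(\tau)\in F_\tau(\mathcal B)$ for all $|\tau|\le N$. Then*

$$
\int_{\mathcal E}\phi_{-N}(X(-N))\,\phi_N(X(N))\,e^{-\int V\,d\tau}\,d\mathbb W\ge\exp\Big(-\int_{-N}^N\Big[\tfrac12\|\nabla\phi_\tau\|^2+\int\big(V+\tfrac12|w_\tau|^2\big)\phi_\tau^2\,dx\Big]d\tau\Big).
$$

*Proof.* We first prove the inequality with the integral taken over all paths, for an arbitrary bounded continuous $V(\tau,x)$. Both sides are then continuous in $\phi\in H^1(\mathbb R^N)$. By convolving with $\exp(-\sqrt{1+|x/\delta|^2})$ for small $\delta$ and normalizing, we may assume that $\phi$ is positive and that $\log\phi$ has bounded derivatives of all positive orders.

Let $\mathbb Q$ be the law of the diffusion with unit noise, drift $w_\tau+\nabla\log\phi_\tau$ and initial density $\phi_{-N}^2$. The drift is bounded and Lipschitz in $x$. The density $\phi_\tau^2$ solves the Fokker–Planck equation, which reduces to the continuity equation for $w_\tau$. Hence $X(\tau)$ has density $\phi_\tau^2$ under $\mathbb Q$.

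By Girsanov's theorem and Jensen's inequality, the logarithm of the integral is at least

$$
\Big[\int\phi_\tau^2\log\phi_\tau\,dx\Big]_{\tau=-N}^{\tau=N}-\int_{-N}^N\!\int\big(V+\tfrac12|w_\tau+\nabla\log\phi_\tau|^2\big)\phi_\tau^2\,dx\,d\tau .
$$

The continuity equation gives

$$
\frac d{d\tau}\int\phi_\tau^2\log\phi_\tau\,dx=\int\phi_\tau^2\,w_\tau\cdot\nabla\log\phi_\tau\,dx .
$$

The boundary term therefore cancels the mixed term, and the unrestricted inequality follows.

Now apply it to the original $\phi$ and the potentials $V+m\min\{1,\operatorname{dist}(x,F_\tau(\mathcal B))\}$. The right-hand side does not depend on $m$, because $\phi_\tau$ is supported in $F_\tau(\mathcal B)$. As $m\to\infty$, the left-hand side converges to the integral over $\mathcal E$ by dominated convergence. ∎
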